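# The Price of Memory in the Division Problem of Chances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the division problem of chances, $n$ agents are repeatedly matched to $n$ objects, and each wants a lottery close to an ideal one. Ramezanian showed that strategy proofness, efficiency and fairness are compatible in this problem, and proposed replacing ideal lotteries by ideal Markov chains. We ask how much of the result survives. Agents report their chains once and care about the long-run average $\ell^1$ distance between the current ideal lottery and the lottery received. A chain has memory at most $\varepsilon$ if its rows are within total variation distance $\varepsilon$ of one another.

For every $n\ge 9$ and every $\varepsilon>0$, no mechanism for such chains is strategy proof, Pareto efficient and treats equals equally. For two agents there is such a mechanism, whatever the memory. When utility is measured by overlap, the best worst-case ratio of optimal welfare to the welfare of a strategy proof mechanism is $\Theta(\sqrt{1+n\varepsilon})$. This ratio tends to $1$ whenever $n\varepsilon\to0$.

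**MSC2020 Subject Classification**: 91B03, 91B32, 91B68, 90C40

**Keywords**: Repeated Matching, Ideal Markov Chains, Uniform Rule, Strategy Proofness.

## 1 Introduction

Picture a hospital ward where duties $a$, $b$ and $c$ are reassigned every morning. A nurse likes variety, and would ideally draw tomorrow's duty from the lottery $(a:0.5,\ b:0.3,\ c:0.2)$. After a day on duty $b$, with some work left unfinished, her ideal shifts to $(a:0.49,\ b:0.31,\ c:0.2)$. Her favorite option is then a Markov chain over duties, although it is almost a lottery. We will say that it has **memory** $0.01$. This paper asks whether so little memory matters to a mechanism designer.

The "division problem of chances" (Ramezanian, 2024 [8]) is the case of zero memory. Its URC mechanisms ration the objects in excess demand by the uniform rule (Sprumont, 1991 [9]) and then hand out what is left. They are strategy proof, efficient, anonymous and envy free. Kawase, Suksompong, Sumita and Yokoi, 2026 [5] give two further strategy proof, efficient and envy free mechanisms, one of them group strategy proof, and answer the three axiomatic questions raised in [8]. All these results concern ideal lotteries. The last section of [8] proposes ideal Markov chains, with an example of two workers, but does not formalize the preferences.

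We take the direct formalization: in each period an agent has the $\ell^1$ preferences of [8], with the ideal lottery determined by the object she currently holds. For ideal lotteries, Pareto efficiency is the same as maximizing the total overlap between ideal and received lotteries ([8, Proposition 2.2] and [5, Lemma 1]). With memory the two requirements differ, and we treat both.

For "Pareto efficiency", no positive amount of memory is harmless once there are nine agents. Efficiency is then incompatible with strategy proofness and equal treatment of equals (Theorem 3.1). Some condition on $n$ is needed, since the two-worker problem has a strategy proof, efficient and anonymous solution (Proposition 3.6). If agents judge only their own transition frequencies, the impossibility starts exactly at three agents.

For "total welfare", let $\rho(n,\varepsilon)$ be the best approximation ratio of a strategy proof mechanism when memory is at most $\varepsilon$. We prove (Theorems 4.1 and 4.2)

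$$\tfrac18\sqrt{n\varepsilon}\ \le\ \rho(n,\varepsilon)\ \le\ \max\{24,\ 5\sqrt{n\varepsilon}\}.$$

We also modify URC so that it stays exactly strategy proof and is asymptotically optimal when $n\varepsilon\to0$ (Theorem 5.1). The critical amount of memory is therefore of order $1/n$.

The closest "earlier bounds" concern one-shot matching with arbitrary expected utility preferences. Zhou, 1990 [10] proved an impossibility for three or more agents. Filos-Ratsikas, Frederiksen and Zhang, 2014 [2] showed that the best strategy proof welfare ratio is $\Theta(\sqrt n)$. Neither result applies directly here. Our preferences lie arbitrarily close to a domain where all the axioms are compatible. They are also nonlinear in the frequencies of objects, so a mechanism can time its assignments to make a false report unprofitable. Other models of repeated matching with changing preferences appear in Hosseini, Larson and Cohen, 2015 [4], and Caragiannis and Narang, 2022 [1].

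We borrow several ideas. Section 4 adapts the imitation and random priority arguments of [2]. Lemma 3.4 resembles the budget balance arguments of Green and Laffont, 1979 [3], where one also finds the use of excluded agents to absorb an imbalance. Mixing in a mechanism that punishes misreports follows Nissim, Smorodinsky and Tennenholtz, 2012 [6]. The average reward optimality equation is standard (Puterman, 1994 [7]).

Section 2 gives the model. Section 3 treats Pareto efficiency, Section 4 determines the order of $\rho$, and Section 5 treats weak memory. Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Let $N$ be a set of agents and $A$ a set of objects, with $|N|=|A|=n\ge2$. Write $\Delta(A)$ for the lotteries over $A$, $e_a$ for the sure lottery on $a$, and $\mathbf d$ for the $\ell^1$ distance. Minima and inequalities between vectors are coordinatewise. The **overlap** of nonnegative vectors is $\mathbf o(p,q)=\sum_a\min(p_a,q_a)$. For lotteries it equals $1-\mathbf d(p,q)/2$.

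An **ideal chain** is a stochastic matrix $M$ on $A$. Its row $M(s)=(M(s,a))_{a\in A}$ is the ideal lottery of an agent who holds $s$. Its **mean row** is $\frac1n\sum_sM(s)$, and its **memory** is $\frac12\max_{s,s'}\mathbf d(M(s),M(s'))$. For $0\le\varepsilon\le1$, let $C_\varepsilon$ be the set of chains with memory at most $\varepsilon$. If each of $c,c'$ is a row or the mean row of a chain $M\in C_\varepsilon$, then

$$|c_a-c'_a|\le\varepsilon\ \text{ for all }a,\qquad |\mathbf o(c,r)-\mathbf o(c',r)|\le\varepsilon\ \text{ for all }r\ge0. \tag{1}$$

### 2.1 Schedules

A **schedule** $S$ is a finite Markov chain whose states are labeled by matchings, together with a stationary distribution. Several states may have the same label. Draw a state from the stationary distribution. Let $X_i$ be the object that agent $i$ holds, and let $p_i$ be the lottery over her next object given the state. The **utility** of her assignment, evaluated by a chain $M$, is

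$$U_i(M,S)=\mathbb E\,\mathbf o(M(X_i),p_i).$$

By stationarity, the law $q_i$ of $X_i$ equals $\mathbb E\,p_i$. The matrix $(q_{ia})$ is bistochastic.

By Birkhoff's theorem, we obtain a schedule by prescribing a bistochastic matrix of lotteries at each current matching and taking any stationary distribution. A constant matrix can be **repeated independently**. A **mixture** of schedules is their disjoint union with weighted stationary distributions, and its utilities are the weighted averages.

We also mention one variant. Under **coarse evaluation**, $p_i$ is replaced by $\mathbb E[p_i\mid X_i]$, so that an agent sees only her own transition frequencies. This variant is used only where it is named.

### 2.2 Properties

A **mechanism** $\mu$ on $C_\varepsilon$ maps each profile $\mathbf M=(M_i)_{i\in N}\in C_\varepsilon^n$ to a schedule. In the following, $S=\mu(\mathbf M)$ and $\mathbf M$ is arbitrary.

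- **Strategy Proofness**: $U_i(M_i,S)\ge U_i(M_i,\mu(M_i',\mathbf M_{-i}))$ for all $i$ and all $M_i'\in C_\varepsilon$.
- **Efficiency**: no schedule is at least as good as $S$ for every agent and better for some agent.
- **Equal Treatment**: $M_i=M_j$ implies $U_i(M_i,S)=U_j(M_j,S)$.
- **Anonymity**: permuting the reports permutes the utilities.
- **Envy Freeness**: $U_i(M_i,S)\ge U_j(M_i,S)$ for all $i,j$.

Anonymity and envy freeness each imply equal treatment.

The **welfare** of $S$ is $W(S)=\sum_iU_i(M_i,S)$, and $W^*$ is its supremum over schedules. The **ratio** of $\mu$ is the supremum of $W^*/W(\mu(\mathbf M))$ over profiles. The **price of memory** $\rho(n,\varepsilon)$ is the infimum of the ratios of strategy proof mechanisms on $C_\varepsilon$. Requiring anonymity does not change it, because we can mix over all relabelings of the agents.

For lotteries $c=(c_i)_{i\in N}$, put $W_0(c)=\sum_a\min(1,\sum_ic_{ia})\ge1$. By concavity, $\mathbb E\,\mathbf o(c_i,p_i)\le\mathbf o(c_i,q_i)$. Hence, if each $c_i$ is a row or the mean row of $M_i$, then (1) gives

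$$W^*\le W_0(c)+n\varepsilon\le(1+n\varepsilon)\,W_0(c). \tag{2}$$

When $\varepsilon=0$, concavity also shows that every schedule is weakly dominated by the independent repetition of $(q_{ia})$. We then recover the model of [8]. Repeating URC independently satisfies all five properties, and $\rho(n,0)=1$.

## 3 Efficiency with Ideal Markov Chains

**Theorem 3.1.** *Let $\varepsilon>0$ and $n\ge9$. No mechanism on $C_\varepsilon$ satisfies strategy proofness, efficiency and equal treatment. Under coarse evaluation, the same holds for all $n\ge3$.*

Let $n\ge3$, and fix $D$ with $\frac12+\frac1n<D<1$. Choose objects $z$ and $b$. Let $c$ be the lottery with probability $D$ on $z$, zero on $b$, and $\gamma=(1-D)/(n-2)$ on each other object. The chain $M^t$ has all rows equal to $c$, except that

$$M^t(b)=c+t(e_b-e_z).$$

It has memory $t$: once the agent holds $b$, she has a slight wish to keep it. The idea is that efficiency turns $b$ into a prize with two winners, while chances of $z$ serve as money.

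Suppose that $\mu$ has the three properties. Identify $v\in[0,\eta]^n$ with the profile $(M^{v_i})_{i\in N}$, where $0<\eta\le\varepsilon$ is small. The symbol $o(1)$ refers to $\eta\to0$, uniformly in $v$. For any schedule, put $x_i=q_{iz}$, $y_i=q_{ib}$ and $I_i=\mathbf 1[X_i=b]$. Expanding the overlap gives the **net utility**

$$U_i(M^t,S)-(1-D)=x_i+ty_i-\delta_i(t), \tag{3}$$

where

$$\delta_i(t)=\mathbb E\Big[\sum_{a\ne z,b}(\gamma-p_{ia})^++(p_{iz}-D+tI_i)^++I_i(t-p_{ib})^+\Big].$$

Let $w_i(v)$ be the net utility of agent $i$ at $\mu(v)$. The proof has four steps, and each lemma assumes that $\eta$ is sufficiently small.

**Step 1.** Every agent holds enough of $z$ to make small payments.

**Lemma 3.2.** *For every $i$, $w_i(v)=1/n+o(1)$.*

**Step 2.** Efficiency then gives $b$ to those who value it most.

**Lemma 3.3.** *If $v_1\ge\dots\ge v_n$, then at $\mu(v)$:*

1. *$\delta_i(v_i)=0$ for all $i$;*
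2. *$y_j=0$ whenever $v_j<v_2$;*
3. *$x_1+y_1=D$ if $v_1>v_2$.*

**Step 3.** Two equal winners must share their entire surplus with the other agents.

**Lemma 3.4.** *$w_2(\eta,\eta,0,\dots,0)=(1+\eta)/n$.*

**Step 4.** A winner who understates her wish still receives $b$ often, and pays almost nothing. The mechanism cannot prevent her from holding $b$ in consecutive periods.

**Lemma 3.5.** *At $\mu(\eta,\eta^2,0,\dots,0)$ we have $p_{2z}+p_{2b}\le D$ almost surely, and*

$$\tfrac1n-2\eta^2\le x_2\le\tfrac1n+o(1),\qquad y_2=1-D+\tfrac1n+o(1),\qquad \mathbb E[I_2p_{2b}]\ge y_2-D(1-y_2).$$

For a suitable $D$, this understatement is profitable. See Appendix 7.1.

With two agents, the only decision in each period is whether to exchange objects. The **maximum exchange mechanism** does so with the larger of the two probabilities with which the agents currently wish to move. If neither agent ever wishes to move, it uses the uniform stationary distribution.

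**Proposition 3.6.** *For $n=2$, the maximum exchange mechanism is strategy proof, efficient and anonymous on all ideal chains, under either evaluation.*

**Proof.** See Appendix 7.1. $\square$

## 4 The Price of Memory

### 4.1 The Lower Bound

**Theorem 4.1.** *Every strategy proof mechanism on $C_\varepsilon$ has ratio at least $\sqrt{n\varepsilon}/8$. So does every envy free mechanism.*

**Proof.** See Appendix 7.2. $\square$

### 4.2 The Three-Period Serial Mechanism

With memory, an agent cares about the unwanted objects that fill up her lottery, because they determine her next ideal. We remove this interest by following the lottery with a matching that is uniformly random but known in advance. That transition is worth $1/n$ on average to every chain.

Let $c_i$ be the mean row of $M_i$. Draw an order of the agents and a matching $\tau$, uniformly and independently. The outcome is the mixture, over these draws, of the following schedules.

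- **Phase 1**: Start with $F=A$ and $r=(1,\dots,1)$. In her turn, agent $i$ is given an object $\sigma_i\in F$ that maximizes her **score** $c_{is}+\mathbf o(M_i(s),r)$ over $s\in F$. Ties are broken by a fixed order of the objects. She reserves the vector $\min(M_i(\sigma_i),r)$. Subtract this vector from $r$, and delete $\sigma_i$ from $F$.
- **Phase 2**: Complete the reservations to a bistochastic matrix $P$ by a fixed procedure that does not use $\tau$.
- **Schedule**: Cycle through three periods: the matching $\tau$, the matching $\sigma$, and a fresh random matching with marginals $P$.

**Theorem 4.2.** *The three-period serial mechanism is strategy proof on all ideal chains. On $C_\varepsilon$ its ratio is at most $\max\{24,5\sqrt{n\varepsilon}\}$. Consequently $\rho(n,\varepsilon)=\Theta(\sqrt{1+n\varepsilon})$, with absolute constants, for all $n\ge2$ and $0\le\varepsilon\le1$.*

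**Proof.** See Appendix 7.2. $\square$

The mechanism does not need to know $\varepsilon$.

## 5 Uniform Rules under Weak Memory

**Theorem 5.1.** *For all $n$ and $\varepsilon$,*

$$1/\rho(n,\varepsilon)\ \ge\ 1-12n\varepsilon-2/n.$$

*For each fixed $n$, $\rho(n,\varepsilon)=1+O_n(\varepsilon)$ as $\varepsilon\to0$. Hence $\rho(n,\varepsilon)\to1$ along every sequence with $n\varepsilon\to0$.*

The first ingredient removes small gains from misreporting. Put $\bar{\mathbf d}(M,M')=\frac1n\sum_s\mathbf d(M(s),M'(s))$.

**Lemma 5.2.** *Suppose that under $\mu$ an agent with chain $M$ never gains more than $\theta\,\bar{\mathbf d}(M,M')$ by reporting $M'$. Then some strategy proof mechanism obtains at least the fraction $1/(1+4n\theta)$ of the welfare of $\mu$ at every profile.*

The second ingredient is a version of URC with reduced supply and a proportional second phase. Let $J$ be a set of $m\ge1$ agents with ideal lotteries $c_i$, and let each object have supply $\beta=m/n$. Define $\lambda_{ia}\ge0$ by

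$$\lambda_{ia}+\sum_{j\in J\setminus\{i\}}\min(c_{ja},\lambda_{ia})=\beta.$$

The vector $\lambda_i$ does not depend on $c_i$. Set

$$w_i=\min(c_i,\lambda_i),\qquad \ell_i=1-\sum_aw_{ia},\qquad r_a=\Big(\beta-\sum_{j\in J}c_{ja}\Big)^+,\qquad R=\sum_ar_a.$$

Let $\phi_i=w_i+\ell_ir/R$, omitting the last term when $R=0$.

**Lemma 5.3.** *Each $\phi_i$ is a lottery with $w_i\le\phi_i\le\lambda_i$. For every $a$,*

$$\sum_{i\in J}\phi_{ia}=\beta,\qquad \sum_{i\in J}w_{ia}=\min\Big(\beta,\sum_{i\in J}c_{ia}\Big).$$

*If one ideal lottery moves by $\ell^1$ distance $t$, then each $\phi_i$ moves by at most $4t$.*

To prove the first bound of Theorem 5.1, we enlarge each $\phi_i$ to a personal quota, and let agent $i$ follow her best chain within that quota. The agents outside $J$ absorb the fluctuations. See Appendix 7.3.

## 6 Concluding Remarks and Further Works

The compatibility of strategy proofness, efficiency and fairness found in [8] extends to ideal Markov chains for two agents, with fairness read as anonymity. For nine or more agents it fails under every positive bound on memory. Welfare degrades more gradually: a constant fraction of the optimum can be guaranteed exactly when $n\varepsilon$ stays bounded.

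Three questions remain.

- Under our main evaluation, does the impossibility hold for $3\le n\le8$?
- Can a mechanism that is both strategy proof and envy free attain the ratio $O(\sqrt{1+n\varepsilon})$?
- Do the upper bounds of Sections 4 and 5, which we prove only for the main evaluation, also hold under coarse evaluation?

## 7 Appendix

### 7.1 Proofs for Section 3

The proofs of Lemmas 3.2–3.5 apply unchanged to both evaluations. They use three observations.

First, $\delta_i(t)$ is nonnegative and nondecreasing in $t$. Since $\sum_{a\ne z,b}(\gamma-p_{ia})=p_{iz}+p_{ib}-D$, we also have

$$\delta_i(t)\ge\mathbb E(p_{iz}+p_{ib}-D)^+\ge x_i+y_i-D. \tag{4}$$

Second, $U_i(M^t,S)$ is $1$-Lipschitz in $t$. Strategy proofness therefore gives

$$|w_i(t,v_{-i})-w_i(t',v_{-i})|\le|t-t'|. \tag{5}$$

Third, let $x',y'$ be probability vectors on $N$ such that $x_i'+y_i'\le D$ and $y_i'\in\{0\}\cup[\eta,1]$ for all $i$. Give agent $i$ the chance $x_i'$ of $z$, the chance $y_i'$ of $b$, and the chance $(1-x_i'-y_i')/(n-2)$ of each other object. This matrix is bistochastic. We call its independent repetition a **test schedule**. It has $\delta_i(t)=0$ for all $i$ and all $t\le\eta$.

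**Proof of Lemma 3.2.** We use induction on the number of nonzero entries of $v$. If $v_i\ne0$, the claim for $i$ follows from (5) and the induction hypothesis.

The agents with $v_i=0$, if there are any, have a common net utility $w_0$. By (3), $\sum_iw_i\le1+\eta$, so $w_0\le1/n+o(1)$. Fix any $\kappa$ with $0<\kappa\le\min(1/n,D-2/n)$, and suppose that $w_0<1/n-\kappa$. Take the test schedule with $y_i'=1/n$ for all agents, $x_i'=1/n-\kappa$ for one agent with $v_i=0$, and $x_i'=1/n+\kappa/(n-1)$ for the rest. For small $\eta$ everyone strictly prefers it, contrary to efficiency. Hence $w_0=1/n+o(1)$. This argument also covers the base case $v=0$. $\square$

**Proof of Lemma 3.3.** Put $\omega=(1-v_2)/(1-v_1)\ge1$, so that $\omega v_1=\omega-1+v_2$. Write $\delta_i=\delta_i(v_i)$. By (3), the net utilities $u_i$ of any schedule satisfy

$$\begin{aligned}\omega u_1+\sum_{j\ge2}u_j={}&1+v_2+(\omega-1)D\\&-(\omega-1)(\delta_1+D-x_1-y_1)-\sum_{j\ge2}(v_2-v_j)y_j-\sum_j\delta_j.\end{aligned} \tag{6}$$

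The three subtracted terms are nonnegative, by (4). It suffices to show that they vanish at $\mu(v)$. Define

$$x_1'=\frac{w_1-v_1D}{1-v_1},\qquad x_j'=w_j\ \ (j\ge3),\qquad x_2'=1-\sum_{j\ne2}x_j',$$

and let $y'=(D-x_1',\,1-D+x_1',\,0,\dots,0)$. By Lemma 3.2, each $x_i'$ is $1/n+o(1)$. So $y_1',y_2'\ge\eta$ and $x_2'+y_2'=1-D+2/n+o(1)<D$, and we have a test schedule.

This schedule gives net utility $w_j$ to each $j\ne2$, and its three subtracted terms are zero. If they were not all zero at $\mu(v)$, then by (6) agent 2 would strictly prefer the test schedule. This contradicts efficiency. $\square$

**Proof of Lemma 3.4.** Let $v^j$ have its first $j$ entries equal to $\eta$ and the others equal to zero. For $j\ge2$, parts 1 and 2 of Lemma 3.3 give $\sum_iw_i(v^j)=1+\eta$. We show by downward induction that all net utilities at these profiles equal $(1+\eta)/n$. For $j=n$ this is equal treatment.

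Let $2\le j<n$, and let agent $j+1$ vary her report $t$ in $v^j$. For $t<\eta$ she never holds $b$, by part 2 of Lemma 3.3. All the chains $M^t$ agree on the value of such an assignment. By strategy proofness, her net utility is constant for $t\in[0,\eta)$. By (5),

$$w_{j+1}(v^j)=w_{j+1}(v^{j+1})=(1+\eta)/n.$$

Equal treatment gives this value to agents $j+1,\dots,n$. Since the total is $1+\eta$, equal treatment gives it to agents $1,\dots,j$ as well. $\square$

**Proof of Lemma 3.5.** At $v^0$ all net utilities are $1/n$, by part 1 of Lemma 3.3 and equal treatment. At $\mu(v^1)$ we have $\delta_1(0)\le\delta_1(\eta)=0$. Thus agent 1 with chain $M^0$ would obtain net utility $x_1$ by reporting $\eta$, and strategy proofness forces $x_1\le1/n$ at $\mu(v^1)$. Therefore

$$w_2(v^1)=\frac{1-x_1}{n-1}\ge\frac1n.$$

Now consider $\mu(\eta,\eta^2,0,\dots,0)$. By (5), $w_2\ge1/n-\eta^2$. Lemmas 3.2 and 3.3 give $x_i=w_i-v_iy_i=1/n+o(1)$, and in particular $x_2\ge1/n-2\eta^2$. Parts 2 and 3 of Lemma 3.3 give $y_2=1-y_1=1-D+x_1$. Part 1 and (4) give $p_{2z}+p_{2b}\le D$ almost surely. Finally,

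$$\mathbb E[I_2p_{2b}]=y_2-\mathbb E[(1-I_2)p_{2b}]\ge y_2-D(1-y_2).\qquad\square$$

**Proof of Theorem 3.1.** At the profile $v^2=(\eta,\eta,0,\dots,0)$, let agent 2 report $\eta^2$. By (3) and Lemma 3.5, her true net utility is

$$u=x_2+\mathbb E[I_2\min(\eta,p_{2b})]-\mathbb E[I_2(p_{2z}-D+\eta)^+].$$

For $0\le p\le D$ we have $\min(\eta,p)\ge\eta p/D\ge(p-D+\eta)^+$. Hence

$$u\ \ge\ x_2+\frac\eta D\big(y_2-D(1-y_2)-x_2\big)\ \ge\ \frac{1+\eta}n+\eta\Big(\frac{1-D}D-D+o(1)\Big).$$

For $n\ge9$ we may take $D=8/13$, because $8/13>11/18\ge\frac12+\frac1n$. Then $(1-D)/D-D=1/104$. By Lemma 3.4, the misreport is profitable for small $\eta$, a contradiction.

For coarse evaluation and $n\ge3$, take $D=\frac12+\frac1n+\frac1{50}<\frac67$. Then $y_2=0.48+o(1)$, so $\mathbb E[I_2p_{2b}]$ is bounded away from zero. Under coarse evaluation $p_2$ is constant on the event $I_2=1$. For small $\eta$ we therefore have $p_{2b}\ge\eta$ and $p_{2z}\le D-\eta$ on that event. It follows that $u=x_2+\eta y_2>(1+\eta)/n$, again a contradiction. $\square$

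**Proof of Proposition 3.6.** Anonymity is immediate. Call the two matchings $0$ and $1$. Let $\alpha_i$ and $\beta_i$ be agent $i$'s ideal exchange probabilities at $0$ and at $1$. Under either evaluation, a two-state schedule with exchange probabilities $(\alpha,\beta)\ne(0,0)$ gives her the loss

$$L_i=1-U_i=\frac{\beta|\alpha-\alpha_i|+\alpha|\beta-\beta_i|}{\alpha+\beta}.$$

*Strategy proofness.* Given the report of the other agent $j$, agent $i$ can only obtain pairs with $\alpha\ge\alpha_j$ and $\beta\ge\beta_j$. If her ideal is among them, the truth gives her zero loss. Otherwise we may assume by symmetry that $\beta_j>\beta_i$, so that $\beta>\beta_i$.

For $\alpha\le\alpha_i$, the loss is $(\beta\alpha_i-\alpha\beta_i)/(\alpha+\beta)$, which is nonincreasing in $\alpha$. For $\alpha\ge\alpha_i$, its partial derivatives are

$$\frac{\beta(2\beta-\beta_i+\alpha_i)}{(\alpha+\beta)^2}\ge0\qquad\text{and}\qquad\frac{\alpha(2\alpha-\alpha_i+\beta_i)}{(\alpha+\beta)^2}\ge0.$$

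So the truthful outcome $(\max(\alpha_i,\alpha_j),\beta_j)$ minimizes her loss.

*Efficiency.* Suppose first that the outcome is the ideal of some agent $i$. If it is $(0,0)$, both losses are zero. Otherwise, any schedule with $L_i=0$ has the same exchange probabilities almost surely. It therefore has the same frequencies of matchings, and gives the other agent the same loss.

In the remaining case, say $\alpha_1<\alpha_2$ and $\beta_1>\beta_2$. Take any schedule. Let $\pi_0,\pi_1$ be the frequencies of the matchings, and let $f$ be the common frequency of the transitions $0\to1$ and $1\to0$. By convexity, $L_i\ge|f-\pi_0\alpha_i|+|f-\pi_1\beta_i|$. Thus

$$L_1\ge\pi_1\beta_1-\pi_0\alpha_1,\qquad L_2\ge\pi_0\alpha_2-\pi_1\beta_2.$$

The mechanism attains both bounds, since it has $f=\pi_0\alpha_2=\pi_1\beta_1$. The first bound strictly decreases in $\pi_0$ and the second strictly increases. So no Pareto improvement exists. $\square$

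### 7.2 Proofs for Section 4

**Proof of Theorem 4.1.** Put $t=\sqrt{n\varepsilon}$. We may assume $t\ge8$. Let

$$k=\lceil t\rceil+1,\qquad g=\lfloor n/k\rfloor,\qquad v=\varepsilon/(k-1).$$

Then $vg\le1$ and $\varepsilon g\ge t^2/(t+2)-1\ge t-3$.

Fix an object $z$. Form $g$ disjoint groups of $k$ agents, and give each group its own prize, an object other than $z$. All ideal rows equal $e_z$, with one exception: an agent who holds her group's prize $b$ has the ideal lottery $(1-s)e_z+se_b$. Here $s=\varepsilon$ if she is **high**, and $s=v$ if she is **low**.

For an agent with prize $b$, put

$$x_i=q_{iz},\qquad y_i=q_{ib},\qquad f_i=\mathbb E\big[\mathbf 1[X_i=b]\min(\varepsilon,p_{ib})\big].$$

For an ungrouped agent, put $x_i=q_{iz}$ and $y_i=0$. A high agent has utility at most $x_i+f_i$, and any other agent has utility at most $x_i+vy_i$. Every schedule therefore satisfies

$$\sum_i(x_i+vy_i)\le1+vg\le2,\qquad W\le2+\sum_{i\text{ high}}f_i. \tag{7}$$

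Since $\min(v,p)\ge\min(\varepsilon,p)/(k-1)$, the low chain of $i$'s group values $i$'s assignment at no less than $f_i/(k-1)$.

Suppose that the mechanism is strategy proof. Make each grouped agent high with probability $1/k$, independently. Whatever the others report, a low agent does not gain by claiming to be high. So $f_i/(k-1)$ under her high report is at most $x_i+vy_i$ under her low report. Multiplying by $(k-1)/k$ and averaging over the others gives

$$\mathbb E\big[\mathbf 1[i\text{ high}]\,f_i\big]\le\mathbb E\big[\mathbf 1[i\text{ low}]\,(x_i+vy_i)\big].$$

By (7), the expected welfare is at most $4$.

Compare this with a constant matching that gives each prize to a high member of its group, whenever there is one. Each such member has utility $\varepsilon$, and the holder of $z$ has utility $1$. A group has a high member with probability at least $1-1/e>3/5$. Hence

$$\mathbb E\,W^*\ge1+\tfrac35(t-3)\ge t/2,$$

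and the ratio is at least $t/8$.

Suppose instead that the mechanism is envy free. Make exactly one agent $h$ in each group high. Each of the $k-1$ low members $i$ of that group satisfies $f_h/(k-1)\le x_i+vy_i$. Summing and using (7) gives $W\le4$, while $W^*\ge1+\varepsilon g\ge t/2$. $\square$

**Proof of Theorem 4.2.** *Strategy proofness.* Fix the order of the agents. Let $M_i$ be the true chain of agent $i$, with mean row $c_i$. Her utility from the cycle is

$$\tfrac13\Big[M_i(\tau_i,\sigma_i)+\mathbf o(M_i(\sigma_i),P_i)+\sum_aP_{ia}M_i(a,\tau_i)\Big].$$

Neither $\sigma$ nor $P$ depends on $\tau$, so the average over $\tau$ is

$$\tfrac13\big[c_{i\sigma_i}+\mathbf o(M_i(\sigma_i),P_i)+\tfrac1n\big]. \tag{8}$$

The pair $(F,r)$ at her turn does not depend on her report. Every report yields $\sigma_i\in F$ and $P_i\le r$, so the first two terms in (8) sum to at most her maximal true score. The truthful report attains that score, because it yields $P_i\ge\min(M_i(\sigma_i),r)$.

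*Welfare.* Let $G_k$ be the score of the $k$th agent, and let $G=\mathbb E\sum_kG_k$. By (8), the welfare of the mechanism is $W=(G+1)/3$.

Take any schedule $S$, with its variables $X_i,p_i,q_i$. For $m,p,r\in[0,1]$,

$$\min(m,r)\ge r\min(m,p)\ge\min(m,p)-(1-r)p.$$

An agent $i$ who faces $(F,r)$ could select $X_i$ when $X_i\in F$. Otherwise, by (1), any object in $F$ gives an overlap with $r$ that is at most $\varepsilon$ smaller. Averaging over the states of $S$, her maximal score is at least

$$U_i(M_i,S)-\sum_aq_{ia}(1-r_a)-\varepsilon\sum_{s\notin F}q_{is}.$$

At turn $k$, the subtracted terms summed over all agents equal $\sum_a(1-r_a)+\varepsilon(k-1)$. Also $\sum_a(1-r_a)\le\sum_{l<k}G_l$. The $k$th agent is uniform on $N$, and conditionally on her predecessors she is uniform on the $n-k+1$ remaining agents. Taking expectations and then the supremum over $S$, we obtain

$$\mathbb E\,G_k\ge\frac{W^*}n-\frac{G+\varepsilon(k-1)}{n-k+1}.$$

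Let $K=\lceil\min(n/2,\,W^*/(2\varepsilon))\rceil$, reading a positive number divided by zero as $+\infty$. For $k\le K$ we have $n-k+1\ge\max(K,n/2)$. Summing over $k\le K$ gives

$$2G\ge\frac Kn\big(W^*-\varepsilon(K-1)\big)\ge\frac{KW^*}{2n}.$$

Therefore $8G\ge\min\{W^*,(W^*)^2/(n\varepsilon)\}$, that is, $W^*\le\max\{8G,\sqrt{8n\varepsilon G}\}$. Since $W\ge G/3$ and $W\ge2\sqrt G/3$, the ratio is at most $\max\{24,5\sqrt{n\varepsilon}\}$. The order of $\rho$ now follows from Theorem 4.1 and $\rho\ge1$. $\square$

### 7.3 Proofs for Section 5

**Proof of Lemma 5.2.** The **audit** of agent $j$ is a schedule with two kinds of states. A state of the first kind is a matching $\tau$. From it, draw $j$'s next object from her reported row at $\tau_j$, and assign the remaining objects uniformly, obtaining a matching $\sigma$. Draw also an independent uniform matching $\tau'$. Move to the state $(\sigma,\tau')$, labeled $\sigma$, and from there move to $\tau'$.

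Each kind of state has stationary probability $1/2$, and $\tau$ is uniform. States of the second kind give every agent average utility $1/n$, whatever the reports. In states of the first kind, agent $j$ with true chain $M$ and report $M'$ has average utility $1-\bar{\mathbf d}(M,M')/2$. No other agent's report is used.

In the uniform mixture of the $n$ audits, a misreport thus costs exactly $\bar{\mathbf d}(M,M')/(4n)$. Mix $\mu$ with this mixture in the proportions $1:4n\theta$. The result is strategy proof, and the welfare bound holds because utilities are nonnegative. $\square$

**Proof of Lemma 5.3.** Fix $a$. If $\sum_{j\in J}c_{ja}\le\beta$, the defining equation gives $\lambda_{ia}\ge c_{ia}+r_a$, so $w_{ia}=c_{ia}$. Otherwise, let $\lambda$ solve $\sum_{j\in J}\min(c_{ja},\lambda)=\beta$. Then $\lambda_{ia}=\lambda$ when $c_{ia}\ge\lambda$, and $\lambda_{ia}\ge c_{ia}$ when $c_{ia}<\lambda$. So $w_{ia}=\min(c_{ia},\lambda)$.

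This proves the formula for $\sum_iw_{ia}$, and shows that $\sum_i\ell_i=R$. The row and column sums of $\phi$ follow. Since $0\le\ell_i\le R$, we also get $w_i\le\phi_i\le w_i+r\le\lambda_i$.

The left side of the defining equation has slope at least $1$ in $\lambda_{ia}$. Hence $\lambda_{ia}$ and $w_{ia}$ are $1$-Lipschitz in each $c_{ja}$. If one ideal lottery moves by $t$, then each of $w_i$, $\ell_i$, $r$ and $R$ moves by at most $t$. Mark the new values by primes. If $R,R'>0$, then

$$\Big\|\frac{\ell_ir}R-\frac{\ell_i'r'}{R'}\Big\|_1\le|\ell_i-\ell_i'|+\frac{\ell_i}R\big(\|r-r'\|_1+|R-R'|\big)\le3t.$$

If $R$ or $R'$ is zero, the corresponding term vanishes and the change is $|\ell_i-\ell_i'|\le t$. Adding the change in $w_i$ completes the proof. $\square$

**Proof of Theorem 5.1.** For the first bound we may assume $12n\varepsilon+2/n<1$.

*Quotas.* Put $m=\lfloor n/(1+n\varepsilon)\rfloor\ge1$, and mix uniformly over all sets $J$ of $m$ agents. Apply Lemma 5.3 to the mean rows $c_i$ of the agents in $J$, and define

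$$B_{ia}=\min(\lambda_{ia},\ \phi_{ia}+\varepsilon).$$

Then $B_i\ge\phi_i$ and $\sum_{i\in J}B_{ia}\le\beta+m\varepsilon\le1$. By (1),

$$\min(M_i(s),\lambda_i)\le B_i\quad\text{for every }s. \tag{9}$$

Fix $i\in J$, and let $\mathcal P$ be the set of lotteries $p\le B_i$. For $h\in\mathbb R^A$, define

$$(Th)_s=\max_{p\in\mathcal P}\big[\mathbf o(M_i(s),p)+p\cdot h\big].$$

By (1), the coordinates of $Th$ differ by at most $\varepsilon$. So $h\mapsto Th-\min_s(Th)_s$ is a continuous map of $[0,\varepsilon]^A$ into itself. Brouwer's theorem gives $h\in[0,\varepsilon]^A$ and a number $g$ with

$$(Th)_s=g+h_s\quad\text{for all }s. \tag{10}$$

Whenever $i$ holds $s$, give her a maximizer in the definition of $(Th)_s$. Do this for every $i\in J$, and divide the remaining chances equally among the agents outside $J$. This prescribes a bistochastic matrix at each matching, and hence a schedule. By stationarity $\mathbb E\,h_{X_i}=\mathbb E[p_i\cdot h]$, so (10) shows that the truthful utility of $i$ is $g$.

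*Gains from misreporting.* Reports of agents outside $J$ are ignored. Suppose that $i\in J$ reports $M_i'$, with mean row $c_i'$, and receives the quota $B_i'$. The vector $\lambda_i$ is unchanged. By Lemma 5.3,

$$\sum_a(B_{ia}'-B_{ia})^+\le\tfrac12\mathbf d(\phi_i,\phi_i')\le2\,\mathbf d(c_i,c_i')\le2\,\bar{\mathbf d}(M_i,M_i').$$

Given a lottery $p'\le B_i'$, choose $p\in\mathcal P$ with $p\ge\min(p',B_i)$. This is possible because $\sum_aB_{ia}\ge1$. Since $p'\le\lambda_i$, (9) gives $\mathbf o(M_i(s),p')\le\mathbf o(M_i(s),p)$. Moreover, $p'\cdot h\le p\cdot h+\varepsilon\sum_a(B_{ia}'-B_{ia})^+$. Thus

$$\mathbf o(M_i(s),p')+p'\cdot h\le g+h_s+2\varepsilon\,\bar{\mathbf d}(M_i,M_i').$$

Averaging over the schedule produced by the misreport cancels the terms in $h$. Lemma 5.2 therefore applies with $\theta=2\varepsilon$.

*Welfare.* Use $p=\phi_i$ in (10) and average over $s$ with weights $\phi_{is}$. By (1),

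$$g\ge\mathbf o(c_i,\phi_i)-\varepsilon\ge\sum_aw_{ia}-\varepsilon.$$

For an object with total demand $Z=\sum_{i\in N}c_{ia}>0$, we have $\min(\beta,t)\ge t\min(\beta,Z)/Z$ on $[0,Z]$. Averaging over $J$ gives

$$\mathbb E\sum_{i\in J}w_{ia}\ge\beta\min(\beta,Z)\ge\beta^2\min(1,Z).$$

The welfare before the audits are added is thus at least $\beta^2W_0(c)-n\varepsilon\ge(\beta^2-n\varepsilon)W_0(c)$. Also $\beta\ge1-n\varepsilon-1/n$ and $\beta^2\ge2\beta-1$. By (2) and Lemma 5.2,

$$\frac1{\rho(n,\varepsilon)}\ge\frac{1-3n\varepsilon-2/n}{(1+n\varepsilon)(1+8n\varepsilon)}\ge1-12n\varepsilon-\frac2n.$$

*Fixed $n$.* Now use Lemma 5.3 with $J=N$. Triangulate the polytope of bistochastic matrices without adding vertices. Barycentric coordinates then give a Birkhoff decomposition that is continuous and piecewise linear, hence Lipschitz.

At a matching $\sigma$, apply $\phi$ to the current ideals $c^\sigma=(M_j(\sigma_j))_{j\in N}$, and draw the next matching from this decomposition. Call the resulting transition matrix $Q$. The total overlap at $\sigma$ is $W_0(c^\sigma)$, so by (2) the ratio is at most $1+n\varepsilon$.

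Fix $i$. Since $w_i\le\phi_i\le\lambda_i$, her truthful overlap at $\sigma$ is $f(\sigma)=\mathbf o(M_i(\sigma_i),\lambda_i)$, where $\lambda_i$ is computed from $c^\sigma$. By Lemma 5.3, the values of $f$ differ by $O_n(\varepsilon)$, and so do the rows of $Q$. For small $\varepsilon$, the rows of $Q$ are within total variation distance $1/2$, so applying $Q$ at least halves the oscillation of any function. Let $g$ be the stationary mean of $f$, which is her truthful utility. Then $h=\sum_{t\ge0}(Q^tf-g)$ converges, has oscillation $O_n(\varepsilon)$, and satisfies $f+Qh=g+h$.

A misreport $M_i'$ leaves $\lambda_i$ unchanged at every $\sigma$, so her new true overlap satisfies $f'\le f$. By Lemma 5.3, each row of the new transition matrix $Q'$ is within $O_n(\bar{\mathbf d}(M_i,M_i'))$ of the old row. Hence

$$f'+Q'h\le g+h+O_n(\varepsilon)\,\bar{\mathbf d}(M_i,M_i').$$

Averaging over the stationary distribution of $Q'$ shows that Lemma 5.2 applies with $\theta=O_n(\varepsilon)$. This gives $\rho(n,\varepsilon)=1+O_n(\varepsilon)$.

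Finally, suppose that $n\varepsilon\to0$ along a sequence. Every subsequence has a further subsequence on which $n$ either tends to infinity or is constant. The two bounds give $\rho(n,\varepsilon)\to1$ in these two cases. $\square$
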